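\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amsthm,amssymb,booktabs}
\usepackage[margin=2.8cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cD}{\mathcal{D}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}{Algorithm}

\title{Near-Minimal Decomposition of Generic Symmetric Tensors\\ of Order Three in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider decompositions $T=\sum_{i=1}^r u_i^{\otimes 3}$, with $u_i\in\C^n$, of a symmetric tensor that is not assumed to have low rank. A generic tensor needs at least $g(n)=\lceil (n+1)(n+2)/6\rceil$ terms. To our knowledge, the shortest decompositions previously known to be efficiently computable have about $n^2/4$ terms. We give two deterministic algorithms.
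\begin{itemize}
\item The first uses at most $g(n)+500$ terms and runs in time polynomial in the bit size of $T$ and in $\log(1/\varepsilon)$. For every $T$ with Gaussian rational entries, it decomposes a tensor within distance $\varepsilon$ of $T$. If $T$ lies outside a proper algebraic subset, its output is also within $\varepsilon$ of an exact decomposition of $T$.
\item The second uses at most $g(n)+n+500$ terms. For every $T$ with $\|T\|_F\le1$, it reaches backward error $\varepsilon$ in $O(n^3)$ floating point operations with $O(\log(n/\varepsilon))$ bits of precision.
\end{itemize}
Neither bound involves a condition number. The constructions are defined over the rationals. As a consequence, every typical rank of real symmetric tensors of order three lies between $g(n)$ and $g(n)+500$.

\medskip\noindent\textbf{Keywords:} Tensor decomposition; generic rank; typical rank; finite precision arithmetic.
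\end{abstract}

\section{Introduction}

Writing a tensor as a short sum of rank-one tensors is a basic task in statistics, signal processing and algebraic complexity. Provably efficient algorithms for it usually assume that the input has a very short decomposition. For instance, Koiran and Saha~\cite{KS22} decompose a well-conditioned sum of $n$ linearly independent cubes in linear time and polylogarithmic precision. Such tensors depend on $n^2$ parameters, in a space of dimension about $n^3/6$.

This paper is about the remaining tensors. The rank of a generic symmetric tensor has been known since the work of Alexander and Hirschowitz~\cite{AH95}, but their proof computes a dimension and gives no efficient way to decompose a given input. We show that in order three their bound can be attained in polynomial time, up to an additive constant.

\subsection{Symmetric tensor decomposition}

A tensor $T\in(\C^n)^{\otimes3}$ is symmetric if $T_{ijk}$ does not depend on the order of the indices. Its (symmetric) rank is the least $r$ for which
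\begin{equation}\label{eq:dec}
T=\sum_{i=1}^r u_i^{\otimes3},\qquad u_i\in\C^n .
\end{equation}
This is a system of $N=\binom{n+2}{3}$ cubic equations in $rn$ unknowns. For generic $T$, it has no solution unless $r$ is at least
\[
g(n)=\Big\lceil\frac Nn\Big\rceil=\Big\lceil\frac{(n+1)(n+2)}6\Big\rceil .
\]
The generic rank equals $g(n)$ for all $n\neq5$~\cite{AH95,BO08}. The real rank of a real tensor is defined by requiring the $u_i$ to be real. An integer is a \emph{typical rank} if it is the real rank of all tensors in some nonempty Euclidean open set.

\subsection{Approximate tensor decomposition}

The solutions of~\eqref{eq:dec} are usually irrational, so an algorithm can only approximate them. We say that $u_1,\dots,u_r$ have \emph{backward error} $\varepsilon$ if $\|T-\sum_i u_i^{\otimes3}\|_F\le\varepsilon$, where $\|\cdot\|_F$ is the Frobenius norm. They have \emph{forward error} $\varepsilon$ if there is an exact decomposition $T=\sum_i(u_i^*)^{\otimes3}$ with $\|u_i-u_i^*\|_2\le\varepsilon$ for all $i$. Throughout, $0<\varepsilon\le1/2$.

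\subsection{Models of computation}

The main theorem is stated for Turing machines. The input is the list of all entries of $T$, which are Gaussian rationals. The second theorem uses the floating point model of~\cite{Hig02,KS22}. There, each stored number and each arithmetic operation suffers an arbitrary relative error of modulus at most $\mathbf u$, and $\log(1/\mathbf u)$ is the number of bits of precision.

\subsection{Results and Techniques}

\begin{theorem}[Main Theorem]\label{th:main}
There is a deterministic algorithm which, given $\varepsilon$ and a symmetric tensor $T\in(\C^n)^{\otimes3}$ with Gaussian rational entries, outputs
\[
r\le g(n)+500
\]
vectors in time polynomial in the bit size of $T$ and in $\log(1/\varepsilon)$, with the following guarantees.
\begin{enumerate}
\item For every $T$, the output has backward error $\varepsilon$.
\item If $T$ is \emph{regular}, the output also has forward error $\varepsilon$, with respect to an exact decomposition that does not depend on $\varepsilon$.
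\item If $T$ is real, the output is real, and so is the exact decomposition in item 2.
\end{enumerate}
The regular tensors (Definition~\ref{def:regular}) form a nonempty Zariski open set, and regularity is decidable in polynomial time.
\end{theorem}

The number of terms is optimal up to the constant $500$, already at an accuracy that the algorithm reaches in polynomial time. Indeed, for all but an exponentially small fraction of the unit ball, backward error $2^{-5N}$ requires $g(n)$ terms (Proposition~\ref{prop:lower}).

With $n$ more terms, the running time becomes linear in the number of entries.

\begin{theorem}\label{th:linear}
There is a deterministic algorithm which, given $\varepsilon$ and any symmetric tensor $T\in(\C^n)^{\otimes3}$ with $\|T\|_F\le1$, outputs at most $g(n)+n+500$ vectors of norm $(n/\varepsilon)^{O(1)}$ with backward error $\varepsilon$. It performs $O(n^3)$ floating point operations with $O(\log(n/\varepsilon))$ bits of precision.
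\end{theorem}

The constructions also have consequences that do not mention algorithms.

\begin{corollary}\label{cor:ranks}
For symmetric tensors of order three and size $n$:
\begin{enumerate}
\item every typical real rank lies between $g(n)$ and $g(n)+500$;
\item the maximal rank, real or complex, is at most $g(n)+n+500$.
\end{enumerate}
\end{corollary}

In particular, the number of typical ranks is bounded independently of $n$. For binary forms of growing degree, by contrast, it is unbounded~\cite{Ble15}.

\subsubsection{Related work and discussion}\label{sec:related}

Simultaneous diagonalisation handles linearly independent components~\cite{LRA93}. Its finite precision analysis is due to Koiran and Saha~\cite{KS22,KS24}. Overcomplete algorithms, such as those of~\cite{Koi24,KMW24} for generic components and of~\cite{MSS16} for random components, work at ranks far below $g(n)$. Algebraic and homotopy methods~\cite{BCMT10,OO13,HOOS19} reach the generic rank in particular formats, but we know of no polynomial bound on their cost.

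The closest algorithmic result is Reichstein's~\cite{Rei87}; see also~\cite[Theorem 1.3]{Rez13}. By diagonalising two slices of a generic tensor, one can eliminate two variables at the price of $n$ cubes. Iterating gives about $n^2/4$ terms, one and a half times the minimum. Theorem~\ref{th:main} reduces the excess from about $n^2/12$ to a constant.

Blekherman and Teitler~\cite{BT15} bound the maximal rank, and hence all typical ranks, by twice the generic rank. For ordinary $n\times n\times n$ tensors, Buczy\'nski and Micha\l ek~\cite{BM26} recently proved that the ratio of maximal rank to maximal border rank tends to $1$, using regular decompositions of zero. In the symmetric setting, we take this to mean an identity $\sum_{i=1}^rv_i^{\otimes3}=0$ at which the differential of~\eqref{eq:dec} is onto. Theorem~\ref{th:linear} rests on an explicit version of the same idea.

That idea alone cannot give Theorem~\ref{th:main}. If the differential is onto, the $v_i$ span $\C^n$, so the slices of the identity give $n$ independent linear relations among the $v_i^{\otimes2}$. The differential then has rank at most $(r-n)n$, which forces
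\begin{equation}\label{eq:barrier}
r\ge g(n)+n .
\end{equation}
Theorem~\ref{th:linear} meets this barrier up to a constant. Theorem~\ref{th:main} passes it by adapting the coordinates to the input.

Our division of the variables into blocks of three follows the proof of the Alexander--Hirschowitz theorem for cubics by Brambilla and Ottaviani. Lemma~\ref{lem:local} is equivalent to cases of their Propositions 5.2 and 5.3~\cite{BO08}, which rest on computer calculations; we include proofs by hand. The use of a few shared variables to combine many squares is in the spirit of the Coppersmith--Winograd identity~\cite{CW90}. Section~\ref{sec:slices} uses the Lanczos process~\cite{Lan50} and the resolvent formula from pole placement in control theory.

\subsubsection{The Algorithm}

We view $T$ as a cubic form $f$. The algorithm of Theorem~\ref{th:main} has the following steps.
\begin{enumerate}
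\item[(i)] If $f$ is not regular, replace it by a nearby regular form.
\item[(ii)] Change basis so that four slices of $f$ are in a normal form.
\item[(iii)] By solving a linear system, write $f$, up to a small error and twelve cubes, as $3\sum_v v^2\ell_v$. Here $v$ ranges over an explicit family of $g(n)+O(1)$ linear forms, and the linear forms $\ell_v$ are the unknowns.
\item[(iv)] Replace each term $3v^2\ell_v$ by a single cube, using formula~\eqref{eq:u}, and undo the change of basis.
\item[(v)] Remove the remaining error by a fixed point iteration of steps (ii)--(iv).
\end{enumerate}

\subsubsection{Proof overview and organization of the paper}

\textbf{Ladders.} For large $M$, the cube of $Mv+\ell/M^2$ is close to $M^3v^3+3v^2\ell$. So a term $v^2\ell$ costs only one cube, provided that the large terms $M^3v^3$ cancel. We arrange the forms $v$ in four layers, so that the sum of the cubes in each layer can be cancelled by perturbing the earlier layers. We call this a ladder (Section~\ref{sec:prelim}).

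\textbf{A ladder with almost no waste.} The main layer has three forms for each pair of blocks. We choose their coefficients so that the sum of their cubes reduces to twelve products of a linear form and a block diagonal quadratic form. These quadratic forms can have rank of order $n$, and we cannot afford $n$ further cubes to cancel them. However, forms that are needed anyway for a few auxiliary variables make them congruent to quadratic forms of bounded rank. A constant number of further cubes then suffices (Section~\ref{sec:ladder}).

\textbf{Passing the barrier.} We then save about $n$ forms, at the cost of leaving a space of dimension about $n^2$ uncovered. This space is confined to four slices. In a limit of ladders it becomes simple enough that the $n^2$ parameters of a change of basis can remove the corresponding part of $f$ by linear algebra (Section~\ref{sec:slices}).

Theorem~\ref{th:main} is proved in Section~\ref{sec:exact} and Theorem~\ref{th:linear} in Section~\ref{sec:finite}. Section~\ref{sec:lower} contains the lower bound and the proof of Corollary~\ref{cor:ranks}.

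\subsection{Conditioning, hardness and limitations}

Computing the rank of a given symmetric tensor is NP-hard~\cite{Shi16}. There is no conflict with our results, since our algorithms do not detect or exploit low rank. Their decompositions are not unique, and they involve heavy cancellation between large vectors. In Theorem~\ref{th:main}, we bound the norms of these vectors only by the exponential of a polynomial. We have not optimised the constants, and those hidden in the precision bounds are very large. We leave open whether exactly $g(n)$ terms can be reached in polynomial time.

\section{Preliminaries: from tangent vectors to cubes}\label{sec:prelim}

Let $V$ be the space of linear forms in $n$ variables. For subspaces $U,U'$ of forms, $UU'$ is the span of all products. We write $S^2U=UU$ and $S^3U=UUU$. We identify $T$ with the cubic form $f=\sum T_{ijk}x_ix_jx_k$, so that $u^{\otimes3}$ becomes the cube of a linear form. For a form, $\|\cdot\|$ denotes the sum of the moduli of its coefficients. This norm is submultiplicative, and $\|T\|_F\le\|f\|\le n^{3/2}\|T\|_F$.

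A product of three linear forms is a sum of four cubes, because
\begin{equation}\label{eq:abc}
24abc=(a+b+c)^3+(a-b-c)^3+(-a+b-c)^3+(-a-b+c)^3 .
\end{equation}
The scalar $24$ can be absorbed in $a$, so no cube roots are needed.

\begin{definition}
Let $L_1,\dots,L_4$ be finite, possibly empty, families of linear forms. Let $Q_p$ be the span of the squares of the forms in $L_1,\dots,L_p$. Put
\[
W_0=0,\qquad W_p=Q_pV,\qquad c_p=\sum_{v\in L_p}v^3 .
\]
The families form a \emph{ladder} if $c_p\in W_{p-1}$ for $p=1,\dots,4$. Its \emph{size} is $r=\sum_p|L_p|$.
\end{definition}

Given a ladder and $f\in W_4$, there are linear forms $\ell_v$ and $m_{p,v}$ with
\begin{equation}\label{eq:linear}
f=3\sum_vv^2\ell_v,\qquad c_p=3\sum_{v\in L_1,\dots,L_{p-1}}v^2m_{p,v}.
\end{equation}
For $M\ge1$, set $(M_1,M_2,M_3,M_4)=(M^{27},M^9,M^3,M)$. For $v\in L_p$, define
\begin{equation}\label{eq:u}
w_v=\ell_v-\sum_{q>p}M_q^3\,m_{q,v},\qquad u_v=M_p\,v+M_p^{-2}\,w_v .
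\end{equation}

\begin{lemma}\label{lem:ladder}
If all the forms $v$, $\ell_v$ and $m_{p,v}$ have norm at most $H$, then
\[
\Big\|f-\sum_vu_v^3\Big\|\le\frac{112\,rH^3}{M}.
\]
\end{lemma}

\begin{proof}
For $v\in L_p$ we have $u_v^3=M_p^3v^3+3v^2w_v+3M_p^{-3}vw_v^2+M_p^{-6}w_v^3$. By~\eqref{eq:linear}, $3\sum_vv^2w_v=f-\sum_pM_p^3c_p$. So the first two terms, summed over $v$, give exactly $f$. Since $M_q^3\le M_p$ for $q>p$, we have $\|w_v\|\le4HM_p$. The last two terms therefore have norm at most $48H^3/M_p+64H^3/M_p^3\le112H^3/M$.
\end{proof}

The next lemma turns approximate decompositions into exact ones.

\begin{lemma}\label{lem:fixed}
Let $u_1,\dots,u_r$ be $V$-valued maps, holomorphic near the ball $\|f-f_0\|\le\delta$ of $S^3V$. Put $E(f)=\sum_iu_i(f)^3-f$. Suppose that $\|u_i(f)\|\le U$ and $\|E(f)\|\le\delta/8$ on this ball.
\begin{enumerate}
\item There is $f^*$ in the ball with $\sum_iu_i(f^*)^3=f_0$. It is real if $f_0$ is real and the $u_i$ send real forms to real forms.
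\item If $\|f_{j+1}-(f_0-E(f_j))\|\le\theta\le\delta/8$ for all $j\ge0$, then
\[
\|u_i(f_j)-u_i(f^*)\|\le\frac{2U}{\delta}\,(4^{-j}\delta+2\theta).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Apply Cauchy's estimate along complex lines. On the ball of radius $\delta/2$, the map $E$ is $\frac14$-Lipschitz and each $u_i$ is $(2U/\delta)$-Lipschitz. Hence $f\mapsto f_0-E(f)$ is a contraction of this smaller ball. Its fixed point is the required $f^*$. In the real case, the exact iterates starting from $f_0$ are real, and so is their limit. The approximate iterates $f_j$ stay within $\delta/4$ of $f_0$ and satisfy $\|f_{j+1}-f^*\|\le\frac14\|f_j-f^*\|+\theta$. This gives item 2.
\end{proof}

\textbf{Small dimensions.} Let $L_1$ consist of the forms $\pm z$ and $\pm(z+z')$, for all variables $z$ and all pairs of distinct variables $z,z'$. With the other layers empty, this is a ladder of size $n(n+1)$ with $W_4=S^3V$. For $n\le22$ its size is at most $g(n)+414$. In this range we use this ladder in all the arguments below, call every tensor regular, and omit the change of basis. From now on, $n\ge23$.

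\section{Two explicit ladders}\label{sec:ladder}

We construct a \emph{full} ladder for Theorem~\ref{th:linear} and a \emph{short} ladder for Theorem~\ref{th:main}. Write $n=3h+d$, where
\[
d=2m\ \text{ (full ladder)},\qquad d=2m+4\ \text{ (short ladder)},
\]
and $m\in\{3,4,5\}$ is chosen so that $h$ is an integer. The variables are named as follows.
\begin{itemize}
\item There are $3h$ main variables $x_{i\alpha}$, with $i\in[h]$ and $\alpha\in\{1,2,3\}$. The second index is read modulo $3$. The block $X_i$ is the span of $x_{i1},x_{i2},x_{i3}$, and $X=\bigoplus_iX_i$.
\item There are $d$ auxiliary variables, which span a space $Z$. They are $s_\mu,t_\mu$ for $\mu\in[m]$, and, for the short ladder, four more variables $s,t,s',t'$.
\end{itemize}
We put $Z_\mu=\langle s_\mu,t_\mu\rangle$ and $\zeta_{\mu i}=s_\mu+i\,t_\mu$. The letters $i,j,k$ always denote integers.

\subsection{Forms supported on two blocks}

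For each ordered pair $i\ne j$, let $A_{ij}$ be a $3\times3$ matrix. Its rows are the coefficient vectors of three forms $a_{ij\alpha}\in X_i$. Put
\[
v_{ij\alpha}=a_{ij\alpha}+a_{ji\alpha}.
\]
Let $\Gamma_{ij}$ be the set of the $18$ squarefree cubic monomials in the variables of $X_i\oplus X_j$ that involve both blocks.

\begin{definition}
The family $(A_{ij})$ is \emph{admissible} if the following hold for all distinct $i,j,k$.
\begin{itemize}
\item[(A1)] $A_{ij}$ is invertible and has no zero entry.
\item[(A2)] The $18$ products $v_{ij\alpha}^2x$, where $x$ is a variable of $X_i\oplus X_j$, have linearly independent components on $\Gamma_{ij}$.
\item[(A3)] The $27$ products $a_{ij\alpha}a_{ji\alpha}x_{k\beta}$, $a_{ik\alpha}a_{ki\alpha}x_{j\beta}$ and $a_{jk\alpha}a_{kj\alpha}x_{i\beta}$ span $X_iX_jX_k$.
\end{itemize}
\end{definition}

Conditions (A2) and (A3) say that certain determinants do not vanish. These have degrees $36$ and $54$ in the matrix entries.

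\begin{lemma}\label{lem:local}
These two determinants are nonzero polynomials.
\end{lemma}

\begin{proof}
\emph{Condition (A2).} Take $a_\alpha=a_{ij\alpha}=\sum_\beta x_{i\beta}-x_{i\alpha}$ and $b_\alpha=a_{ji\alpha}=\sum_\beta x_{j\beta}-2x_{j\alpha}$. These are bases of $X_i$ and $X_j$. Work modulo the squares of the variables. Then the $a_\alpha^2$ are linearly independent, so are the $b_\alpha^2$, and for $\alpha\ne\beta$,
\[
2a_\alpha a_\beta\equiv a_1^2+a_2^2+a_3^2,\qquad 2b_\alpha b_\beta\equiv-b_\alpha^2-b_\beta^2 .
\]
Suppose that $\sum_{\alpha,\beta}(a_\alpha+b_\alpha)^2(\lambda_{\alpha\beta}a_\beta+\nu_{\alpha\beta}b_\beta)$ has zero component on $\Gamma_{ij}$. Put $\rho_\alpha=\sum_{\beta\ne\alpha}\lambda_{\alpha\beta}$. For $\beta\ne\alpha$, the coefficients of $a_\beta^2b_\alpha$ and of $a_\beta b_\alpha^2$ give
\[
\nu_{\beta\alpha}=-\rho_\alpha,\qquad\lambda_{\alpha\beta}=\nu_{\beta\alpha}.
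\]
Summing over $\beta\ne\alpha$ gives $\rho_\alpha=-2\rho_\alpha$, so all off-diagonal coefficients vanish. The coefficients of $a_\alpha^2b_\alpha$ and $a_\alpha b_\alpha^2$ now give $\nu_{\alpha\alpha}+2\lambda_{\alpha\alpha}=\lambda_{\alpha\alpha}+2\nu_{\alpha\alpha}=0$. Hence $\lambda=\nu=0$.

\emph{Condition (A3).} Identify $X_iX_jX_k$ with $(\C^3)^{\otimes3}$. Let $\Lambda=\diag(0,1,2)$ and let $\Pi$ be the matrix of a $3$-cycle. The commutator $\Pi\Lambda-\Lambda\Pi$ is invertible, since it has the same support as $\Pi$. Let $y_\alpha$ and $y'_\alpha$ be eigenbases of $\Lambda$ and $\Pi$, with eigenvalues $\lambda_\alpha$ and $\pi_\alpha$. Choose the following pairs of vectors:
\begin{align*}
\text{factors }1,2:&\quad(e_1,e_1),\ (e_1,e_2),\ (e_2,e_3);\\
\text{factors }1,3:&\quad(e_3-\lambda_\alpha e_2,\ y_\alpha),\quad\alpha=1,2,3;\\
\text{factors }2,3:&\quad(e_1+e_3-\pi_\alpha e_2,\ y'_\alpha),\quad\alpha=1,2,3.
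\end{align*}
Let $\Phi$ be a trilinear form vanishing on the $27$ products. The row vectors $\varphi_{ab}=\Phi(e_a,e_b,\cdot)$ satisfy
\[
\varphi_{11}=\varphi_{12}=\varphi_{23}=0,\qquad\varphi_{3b}=\varphi_{2b}\Lambda,\qquad\varphi_{a1}+\varphi_{a3}=\varphi_{a2}\Pi .
\]
Thus $\varphi_{13}=\varphi_{33}=0$ and $\varphi_{21}=\varphi_{22}\Pi$. Computing $\varphi_{31}$ in two ways gives $\varphi_{22}\Pi\Lambda=\varphi_{22}\Lambda\Pi$. Hence $\varphi_{22}=0$, and then $\Phi=0$.
\end{proof}

We need an admissible family that depends on the second index in a very simple way.

\begin{lemma}\label{lem:admissible}
There is an absolute constant $c_0$ with the following property. For $0<\eta\le n^{-c_0}$, there are explicit $3\times3$ matrices $P_i$, whose entries are integer polynomials of bounded degree in $i$ and $\eta$, such that the family
\[
A_{ij}=\Id+jP_i
\]
is admissible. The entries and determinants in (A1)--(A3) have modulus at least $\eta^{O(1)}$, and
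\begin{equation}\label{eq:close}
\|a_{ij\alpha}a_{ji\alpha}-x_{i\alpha}x_{j\alpha}\|\le27n^3\eta .
\end{equation}
\end{lemma}

\begin{proof}
Fix distinct $i,j,k$. We first check that each condition is the nonvanishing of a nonzero polynomial in $P_i,P_j,P_k$. For (A1) and (A2) this holds because $(P_i,P_j)\mapsto(A_{ij},A_{ji})$ is onto.

For (A3), take six generic matrices $A'_{ij},A'_{ik},\dots$; they satisfy (A3) by Lemma~\ref{lem:local}. Put
\[
G_i=\frac{kA'_{ij}-jA'_{ik}}{k-j},\qquad P_i=\frac{A'_{ik}-A'_{ij}}{k-j}\,G_i^{-1}.
\]
Then $A'_{ij}G_i^{-1}=\Id+jP_i$ and $A'_{ik}G_i^{-1}=\Id+kP_i$. Do the same for the blocks $j$ and $k$. Condition (A3) is invariant under automorphisms of the three blocks, so it holds for these $P_i,P_j,P_k$.

Now set $P_i=R_0+iR_1+i^2R_2$. By interpolation, each condition becomes the nonvanishing of a nonzero polynomial in the $27$ entries of $R_0,R_1,R_2$. This polynomial has degree at most $54$. Its coefficients are integers whose moduli sum to at most $n^{c_0}/2$, for a suitable $c_0\ge4$. Substitute $\eta,\eta^{55},\dots,\eta^{55^{26}}$ for the $27$ entries (Kronecker substitution). Distinct monomials become distinct powers of $\eta$. The term of lowest degree is then at least twice as large as all the others together. This proves admissibility and the lower bounds.

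Finally, $\|a_{ij\alpha}-x_{i\alpha}\|\le9n^3\eta\le1$, which implies~\eqref{eq:close}.
\end{proof}

We fix this family. Thus $a_{ij\alpha}=x_{i\alpha}+j\,p_{i\alpha}$, where $p_{i\alpha}\in X_i$ does not depend on $j$.

\subsection{The four layers}

The first three layers are:
\begin{align*}
L_1:&\quad\pm x_{i\alpha},\quad\pm z,\quad\pm(z+z')&&\text{($z,z'$ distinct auxiliary variables)};\\
L_2:&\quad\zeta_{\mu i}+x_{i\mu}&&(\mu\in[m],\ i\in[h]);\\
L_3:&\quad\zeta_{\mu i}+x_{i\mu}+x_{i,\mu+1}&&(\mu\in[m],\ i\in[h]).
\end{align*}

\begin{lemma}\label{lem:three}
We have $c_1=0$, $c_2\in W_1$ and $c_3\in W_2$. Moreover:
\begin{enumerate}
\item $S^3(Z\oplus X_i)\subseteq W_3$ for every $i$.
\item Every $q\in\bigoplus_iS^2X_i$ is congruent modulo $Q_3$ to a sum of six products of two linear forms.
\end{enumerate}
\end{lemma}

\begin{proof}
The signs in $L_1$ give $c_1=0$. The space $Q_1$ is spanned by $S^2Z$ and the $x_{i\alpha}^2$, so the cube of each form in $L_2$ lies in $W_1$. Next, $Q_2$ contains $\zeta_{\mu i}x_{i\mu}$. The cube of a form in $L_3$ is congruent to $6\zeta_{\mu i}x_{i\mu}x_{i,\mu+1}$ modulo $W_1$, so it lies in $W_2$.

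Subtracting the square of a form in $L_2$ from that of the corresponding form in $L_3$ gives
\begin{equation}\label{eq:relay}
x_{i\mu}x_{i,\mu+1}\equiv-(s_\mu+i\,t_\mu)\,x_{i,\mu+1}\pmod{Q_3}.
\end{equation}
Multiplying by $Z$ shows that $Z\,S^2X_i\subseteq W_3$. Multiplying the case $\mu=1$ by $x_{i3}$ then shows that $x_{i1}x_{i2}x_{i3}\in W_3$. All other monomials of $S^3(Z\oplus X_i)$ are in $W_1$. This proves item 1.

For item 2, write $q\equiv\sum_{\mu=1}^3\sum_iq_{i\mu}\,x_{i\mu}x_{i,\mu+1}$ modulo $Q_1$. By~\eqref{eq:relay},
\[
q\equiv-\sum_{\mu=1}^3\Big(s_\mu\sum_iq_{i\mu}\,x_{i,\mu+1}+t_\mu\sum_ii\,q_{i\mu}\,x_{i,\mu+1}\Big)\pmod{Q_3}.\qedhere
\]
\end{proof}

The next lemma is the reason why the construction wastes only a constant number of terms.

\begin{lemma}\label{lem:four}
There are $288$ explicit linear forms $y_1,\dots,y_{288}$ such that
\[
\sum_{i<j}\sum_\alpha v_{ij\alpha}^3+\sum_{l=1}^{288}y_l^3\in W_3 .
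\]
\end{lemma}

\begin{proof}
By item 1 of Lemma~\ref{lem:three}, we may add or discard terms supported on a single block. Hence, modulo $W_3$,
\[
\sum_{i<j}\sum_\alpha v_{ij\alpha}^3\equiv3\sum_\alpha\sum_{i=1}^h\sum_{j=1}^h\big(x_{i\alpha}^2+2j\,x_{i\alpha}p_{i\alpha}+j^2p_{i\alpha}^2\big)\big(x_{j\alpha}+i\,p_{j\alpha}\big).
\]
The terms containing $x_{i\alpha}^2$ lie in $W_1$. For each $\alpha$, four terms of the expansion remain, and for each of them the double sum factors. For example,
\[
\sum_{i,j}j^2p_{i\alpha}^2\cdot i\,p_{j\alpha}=\Big(\sum_ii\,p_{i\alpha}^2\Big)\Big(\sum_jj^2p_{j\alpha}\Big).
\]
We obtain $12$ products $q\ell$ with $q\in\bigoplus_iS^2X_i$ and $\ell\in V$. By item 2 of Lemma~\ref{lem:three}, their sum is congruent modulo $W_3$ to a sum of $72$ products of three linear forms. By~\eqref{eq:abc}, the negative of that sum is a sum of $288$ cubes.
\end{proof}

The layer $L_4$ consists of the $v_{ij\alpha}$ with $i<j$, and of the $y_l$. For the short ladder, it also contains the $h$ forms
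\begin{equation}\label{eq:extra}
(s+i\,t)+x_{i1}+x_{i2},\qquad i\in[h],
\end{equation}
whose cubes lie in $W_3$ by Lemma~\ref{lem:three}. In both cases we have a ladder. Its coefficients are rational when $\eta$ is rational.

\subsection{The cubic forms covered by the ladders}

For the short ladder, define two subspaces of $S^3V$ that do not depend on $\eta$:
\begin{align*}
\cW&=S^3X+(S^2Z)V+\sum_{\mu=1}^mZ_\mu\,S^2X+\sum_iZ\,S^2X_i+\sum_i(s+i\,t)(x_{i1}+x_{i2})X,\\
\cD&=\mathrm{span}\{z\,x_{i\alpha}x_{j\alpha}\ :\ z\in\{s,t,s',t'\},\ i<j,\ \alpha=1,2,3\}.
\end{align*}

\begin{theorem}\label{th:cover}
\begin{enumerate}
\item The full ladder has size at most $g(n)+n+376$, and $W_4=S^3V$.
\item The short ladder has size at most $g(n)+458$. Its space $W_4$ contains $\cW$ and all forms $z\,a_{ij\alpha}a_{ji\alpha}$ with $z\in Z$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Sizes.} We have $|L_1|=6h+d(d+1)$ and $|L_2|=|L_3|=mh$. The size of $L_4$ is $3\binom h2+288$, plus $h$ for the short ladder. On the other hand,
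\[
\frac{(n+1)(n+2)}6=\frac32h^2+\Big(d+\frac32\Big)h+\frac{(d+1)(d+2)}6 .
\]
Put $e(d)=288+d(d+1)-(d+1)(d+2)/6$. The size exceeds the displayed quantity by $3h+e(d)$ for the full ladder, and by $e(d)$ for the short ladder. We conclude with $e(10)=376$ and $e(14)=458$.

\emph{Spans.} We sort monomials into groups, and the groups into six stages. To each group in stages 1--5 we assign products of the form (square of a ladder form)$\times$(variable), as many as the group has monomials. In the table, $i,j,k$ are distinct and $z$ is an auxiliary variable.

\begin{center}\small
\begin{tabular}{clp{7.6cm}}
\toprule
Stage&Group (size)&Products\\
\midrule
1&$X_iX_jX_k$ (27)&$v_{ij\alpha}^2x_{k\beta}$,\ \ $v_{ik\alpha}^2x_{j\beta}$,\ \ $v_{jk\alpha}^2x_{i\beta}$\\[3pt]
2&$Z_\mu X_iX_j$ (18)&$v_{ij\alpha}^2s_\mu$ and $v_{ij\alpha}^2t_\mu$;\newline $(\zeta_{\mu i}+x_{i\mu})^2x_{j\beta}$ and $(\zeta_{\mu i}+x_{i\mu}+x_{i,\mu+1})^2x_{j\beta}$;\newline the last two with $i$ and $j$ exchanged\\[3pt]
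3&$\Gamma_{ij}$ (18)&$v_{ij\alpha}^2x_{i\beta}$,\ \ $v_{ij\alpha}^2x_{j\beta}$\\[3pt]
4&$x_{i1}x_{i2}x_{i3}$ (1)&$(\zeta_{1i}+x_{i1}+x_{i2})^2x_{i3}$\\[3pt]
5&$z\,x_{i\alpha}x_{i,\alpha+1}$ (1)&$(\zeta_{\alpha i}+x_{i\alpha}+x_{i,\alpha+1})^2z$\\[3pt]
6&a monomial of $W_1$&$x_{i\alpha}^2$, $z^2$ or $(z+z')^2$, times a variable\\
\bottomrule
\end{tabular}
\end{center}

In stages 1--5, every monomial of a product lies either in its own group or in a later stage. We claim that the components of the products on their own group form a basis of the span of that group. For stage 1 this is (A3), for stage 3 it is (A2), and in stages 4 and 5 the coefficient is $2$.

For stage 2, reduce modulo $\langle x_{i\mu},x_{i,\mu+1}\rangle X_j$. By (A1), the form $a_{ij\alpha}a_{ji\alpha}$ becomes a nonzero multiple of $x_{i,\mu+2}\,a_{ji\alpha}$, and the $a_{ji\alpha}$ span $X_j$. Hence
\[
X_iX_j=\langle x_{i\mu},x_{i,\mu+1}\rangle X_j+\mathrm{span}_\alpha\{a_{ij\alpha}a_{ji\alpha}\}.
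\]
The span of the components therefore contains $\zeta_{\mu i}X_iX_j$, and by symmetry $\zeta_{\mu j}X_iX_j$. Since $\zeta_{\mu i}$ and $\zeta_{\mu j}$ span $Z_\mu$, the claim follows.

By descending induction on the stage, all monomials in the table lie in $W_4$. For the full ladder, these are all cubic monomials. For the short ladder, only those of $\langle s,t,s',t'\rangle X_iX_j$ with $i\ne j$ are missing. So $W_4$ contains the first four summands of $\cW$. Modulo these summands, the square of~\eqref{eq:extra} times $x\in X$ equals $2(s+i\,t)(x_{i1}+x_{i2})x$, and $z\,v_{ij\alpha}^2$ equals $2z\,a_{ij\alpha}a_{ji\alpha}$.
\end{proof}

Together with~\eqref{eq:close}, this shows that every form in $\cW+\cD$ is a limit, as $\eta\to0$, of forms covered by short ladders.

\section{Four slices after a change of basis}\label{sec:slices}

We use the variables of the short ladder. Our goal is to move a generic cubic form into $\cW+\cD$, up to three products of linear forms.

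Let $\mathbf x_\alpha=(x_{1\alpha},\dots,x_{h\alpha})^T$, and let $\mathbf x$ be the concatenation of $\mathbf x_1,\mathbf x_2,\mathbf x_3$. A matrix $Y$ of size $3h$ is divided accordingly into $h\times h$ submatrices $Y_{\alpha\beta}$. The component of $f$ in $\langle s,t,s',t'\rangle S^2X$ is
\[
\mathbf x^T(s'A+t'B+sC+tD)\,\mathbf x,
\]
where $A,B,C,D$ are symmetric. Up to a factor $3$, they are submatrices of four slices of $T$. Let $\Theta=\diag(1,\dots,h)$, and let $\one\in\C^h$ be the all-ones vector.

\begin{algorithm}[Normal form of four slices]\label{alg:nf}\leavevmode
\begin{enumerate}
\item Put $F=A^{-1}B$ and $K=[e_1,Fe_1,\dots,F^{3h-1}e_1]$.
\item By block elimination with two $h\times h$ pivots, find a block upper triangular $R$, with identity diagonal blocks, such that $(KR)^TA(KR)$ is block diagonal. Put $G_0=KR$. Write $\widehat Y=G_0^TYG_0$ for $Y=A,B,C,D$.
\item For $\alpha=1,2$, let $N_\alpha$ be the matrix whose $i$-th row is $\one^T(\widehat D_{\alpha3}-i\,\widehat C_{\alpha3})^{-1}$.
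\item Put $N_3^T=(N_1\widehat C_{13}-N_2\widehat C_{23})^{-1}$.
\item Output $G=G_0\,\diag(N_1^T,N_2^T,N_3^T)$ and $G^{-1}$.
\end{enumerate}
\end{algorithm}

\begin{definition}\label{def:regular}
The form $f$, or the tensor $T$, is \emph{regular} if all matrices inverted by Algorithm~\ref{alg:nf} are nonsingular. This includes the two pivots and $G$.
\end{definition}

Regularity is a Zariski open condition. The algorithm consists of a bounded number of rounds. In each round, every new matrix is obtained from earlier ones by selecting or assembling blocks, by a linear combination, by an inversion, or by a product of at most $n$ factors. Exact linear algebra over the Gaussian rationals takes polynomial time, so the algorithm does too. In particular, it decides regularity in polynomial time.

\begin{theorem}\label{th:nf}
Let $f$ be regular, and let $f^G$ be obtained from $f$ by substituting $G\mathbf x$ for $\mathbf x$. Then
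\[
f^G=\widetilde f+\pi_1+\pi_2+\pi_3,\qquad\widetilde f\in\cW+\cD,
\]
where each $\pi_l$ is a product of three linear forms. The coefficients of these linear forms are explicit polynomials of bounded degree in the entries of the matrices of Algorithm~\ref{alg:nf}.
\end{theorem}

\begin{proof}
Write $Y'=G^TYG$, so that $Y'_{\alpha\beta}=N_\alpha\widehat Y_{\alpha\beta}N_\beta^T$. Modulo $\cW+\cD$, we have
\[
f^G\equiv2\sum_{\alpha<\beta}\mathbf x_\alpha^T\big(s'A'_{\alpha\beta}+t'B'_{\alpha\beta}+sC'_{\alpha\beta}+tD'_{\alpha\beta}\big)\mathbf x_\beta .
\]

\emph{The terms in $s'$ and $t'$.} The terms in $s'$ vanish by step 2. Let $g_1,\dots,g_{3h}$ be the columns of $G_0$. For every $a$, the first $a$ of them span $\langle e_1,Fe_1,\dots,F^{a-1}e_1\rangle$. Hence $Fg_a\in\langle g_1,\dots,g_{a+1}\rangle$ for $a<3h$. It follows that $g_a^TBg_b=(Fg_a)^TAg_b$ vanishes whenever $a+1$ lies in an earlier third of $[3h]$ than $b$. Thus $\widehat B_{13}=0$, and only the last rows of $\widehat B_{12}$ and $\widehat B_{23}$ can be nonzero. The terms in $t'$ are therefore the two products
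\[
\pi_\alpha=2t'\cdot(\mathbf x_\alpha^TN_\alpha e_h)\cdot(e_h^T\widehat B_{\alpha,\alpha+1}N_{\alpha+1}^T\mathbf x_{\alpha+1}),\qquad\alpha=1,2.
\]

\emph{The terms in $s$ and $t$, for $(\alpha,\beta)=(1,2)$.} We show that $\langle s,t\rangle x_{i1}x_{j2}\subseteq\cW+\cD$. For $i=j$ this holds because $Z\,S^2X_i\subseteq\cW$. For $i\ne j$, the space $\cW$ contains
\[
(s+i\,t)(x_{i1}+x_{i2})x_{j2}\qquad\text{and}\qquad(s+j\,t)(x_{j1}+x_{j2})x_{i1}.
\]
Modulo $\cD$, these are $(s+i\,t)x_{i1}x_{j2}$ and $(s+j\,t)x_{i1}x_{j2}$, which span the required space.

\emph{The terms in $s$ and $t$, for $\beta=3$.} By step 3, every row of $N_\alpha\widehat D_{\alpha3}-\Theta N_\alpha\widehat C_{\alpha3}$ equals $\one^T$. With step 4, this gives
\[
D'_{\alpha3}=\Theta C'_{\alpha3}+\one\one^TN_3^T\quad(\alpha=1,2),\qquad C'_{13}=C'_{23}+\Id .
\]
The remaining terms are thus the sum of $\pi_3=2t\cdot\one^T(\mathbf x_1+\mathbf x_2)\cdot\one^TN_3^T\mathbf x_3$ and
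\[
2\sum_i(s+i\,t)\Big((x_{i1}+x_{i2})\,(C'_{23}\mathbf x_3)_i+x_{i1}x_{i3}\Big),
\]
and the latter belongs to $\cW$.
\end{proof}

\begin{lemma}\label{lem:perturb}
Regular forms exist. Given $\varepsilon$ and a form $f$ with Gaussian rational coefficients, a regular form within distance $\varepsilon$ of $f$ can be computed in deterministic polynomial time. It is real if $f$ is real.
\end{lemma}

\begin{proof}
We first construct a regular form $f^\circ$ with rational coefficients. Take $A=\Id$, and let $B$ be the adjacency matrix of the path on $1,\dots,3h$. Then $K$ is unitriangular and $K^TAK$ is positive definite, so step 2 succeeds and $G_0$ is invertible. Since $G_0$ does not depend on $C$ and $D$, we may choose these so that
\[
\widehat C_{13}=\widehat C_{23}=-\Id,\qquad\widehat D_{13}=\Theta,\qquad\widehat D_{23}=\Theta+\Id,
\]
with the other blocks on and above the diagonal equal to zero. Then $(N_1)_{ij}=1/(i+j)$ and $(N_2)_{ij}=1/(i+j+1)$. The matrices $N_1$, $N_2$ and $N_1-N_2$ are the Gram matrices of $\xi,\dots,\xi^h$ on $[0,1]$ for the positive weights $1/\xi$, $1$ and $(1-\xi)/\xi$. They are therefore invertible, and $f^\circ$ is regular.

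Now run Algorithm~\ref{alg:nf} on $(1-\tau)f+\tau f^\circ$, with $\tau$ an indeterminate. Keep all entries over a common denominator. Each round multiplies the degrees by at most $n^{O(1)}$. So each determinant to be tested is a rational function of $\tau$ of degree $n^{O(1)}$, and it is nonzero at $\tau=1$. Hence only $n^{O(1)}$ values of $\tau$ give a form that is not regular. Choose a positive rational $\tau_0$ of polynomial bit size with $\tau_0\|f^\circ-f\|\le\varepsilon$, and try $\tau=\tau_0,\tau_0/2,\tau_0/3,\dots$ until the algorithm succeeds.
\end{proof}

\section{Near-minimal decomposition in exact arithmetic}\label{sec:exact}

Take the short ladder, with a rational parameter $\eta$. By Gaussian elimination, fix a rational linear map that writes each element of $\cW+\cD$ as the sum of an element of $\cW$ and an element of $\cD$. This map does not depend on $\eta$. Define a linear map
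\[
\Psi_\eta:\cW+\cD\longrightarrow W_4
\]
by keeping the first part and replacing each monomial $z\,x_{i\alpha}x_{j\alpha}$ of the second part by $z\,a_{ij\alpha}a_{ji\alpha}$. The image lies in $W_4$ by Theorem~\ref{th:cover}. By~\eqref{eq:close},
\begin{equation}\label{eq:psi}
\|\Psi_\eta(\widetilde f)-\widetilde f\|\le2^{\poly(n)}\,\eta\,\|\widetilde f\| .
\end{equation}
Again by Gaussian elimination, fix the forms $m_{p,v}$ of~\eqref{eq:linear}, and a rational linear right inverse on $W_4$ of the map $(\ell_v)\mapsto3\sum_vv^2\ell_v$. All of this takes time polynomial in $n$ and in the bit size of $\eta$.

\begin{algorithm}[One approximate decomposition]\label{alg:one}
The input is a regular form $f$, and the parameters are $\eta$ and $M$.
\begin{enumerate}
\item Compute $G$ and write $f^G=\widetilde f+\pi_1+\pi_2+\pi_3$ as in Theorem~\ref{th:nf}.
\item Use the fixed right inverse to write $\Psi_\eta(\widetilde f)=3\sum_vv^2\ell_v$.
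\item Compute the forms $u_v$ of~\eqref{eq:u}. Append the twelve forms given by~\eqref{eq:abc} for $\pi_1,\pi_2,\pi_3$.
\item Substitute $G^{-1}\mathbf x$ for $\mathbf x$ in all these forms, and output the results $u_1(f),\dots,u_r(f)$.
\end{enumerate}
\end{algorithm}

Here $r\le g(n)+470$. Each $u_i$ is a rational function of $f$, defined over the rationals and holomorphic on the regular set. It can be evaluated exactly in time polynomial in the bit sizes of $f$, $\eta$ and $M$.

\begin{lemma}\label{lem:params}
Let $f_0$ be a regular form of bit size $b$. One can compute powers of two $\delta,\eta,M,U$, of bit size $\poly(b)$, such that the outputs of Algorithm~\ref{alg:one} satisfy the hypotheses of Lemma~\ref{lem:fixed}.
\end{lemma}

\begin{proof}
We have $b\ge n$. At $f_0$, all matrices of Algorithm~\ref{alg:nf}, including the inverses, have bit size $\poly(b)$. Their operator norms are thus at most $2^{\poly(b)}$. In the operator norm, if $\|Y^{-1}\|\,\|\Delta\|\le1/2$, then $Y+\Delta$ is invertible and
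\[
\|(Y+\Delta)^{-1}-Y^{-1}\|\le2\|Y^{-1}\|^2\|\Delta\| .
\]
A product of at most $n$ of our matrices also amplifies small perturbations by at most $2^{\poly(b)}$. There are boundedly many rounds. Hence there are $\delta=2^{-\poly(b)}$ and $\Lambda=2^{\poly(b)}$ such that all forms in the ball $\|f-f_0\|\le\delta$ are regular, and such that on this ball:
\begin{itemize}
\item $\widetilde f$ and the factors of the $\pi_l$ have norm at most $\Lambda$;
\item the substitution in step 4 multiplies the norm of a linear or cubic form by at most $\Lambda$.
\end{itemize}

By~\eqref{eq:psi}, we can next choose $\eta=2^{-\poly(b)}\le n^{-c_0}$ so that $\|\Psi_\eta(\widetilde f)-\widetilde f\|\le\delta/(16\Lambda)$ on the ball. With $\eta$ fixed, the forms $v$, $m_{p,v}$ and $\ell_v$ have norm at most some $H=2^{\poly(b)}$ on the ball. By Lemma~\ref{lem:ladder}, we can then choose $M=2^{\poly(b)}$ so that $\|\Psi_\eta(\widetilde f)-\sum_vu_v^3\|\le\delta/(16\Lambda)$.

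After step 4, the total error is at most $\delta/8$, and the outputs have norm at most some $U=2^{\poly(b)}$. All the exponents are fixed polynomials in $b$, so the parameters can be written down from $b$ alone.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $f$ be the cubic form of $T$. If it is regular, put $f_0=f$. Otherwise, use Lemma~\ref{lem:perturb} to find a regular $f_0$ with $\|f-f_0\|\le\varepsilon/2$. The bit size $b$ of $f_0$ is polynomial in that of $T$ and in $\log(1/\varepsilon)$.

Fix the parameters of Lemma~\ref{lem:params}, with $U\ge1$. Lemma~\ref{lem:fixed} gives an exact decomposition $f_0=\sum_i(u_i^*)^3$ with $u_i^*=u_i(f^*)$. Run the iteration of that lemma. At each step, evaluate $E(f_j)$ exactly, and round the new iterate to a dyadic grid with error at most $\theta$. The rounding keeps the bit sizes from growing. With $j$ and $\log(1/\theta)$ polynomial in $b$ and $\log(1/\varepsilon)$, we reach
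\[
\|u_i(f_j)-u_i^*\|\le\frac{\varepsilon}{6rU^2}\qquad\text{for all }i .
\]
Output the $u_i(f_j)$. The running time is polynomial.

For forms of norm at most $U$, we have $\|u^3-(u^*)^3\|\le3U^2\|u-u^*\|$. So the sum of the cubes of the outputs is within $\varepsilon/2$ of $f_0$, and within $\varepsilon$ of $f$. This proves item 1. If $f$ is regular, then $f_0$, the parameters and the $u_i^*$ do not depend on $\varepsilon$, which proves item 2. All maps used are defined over the rationals, so item 3 follows from Lemmas~\ref{lem:fixed} and~\ref{lem:perturb}.
\end{proof}

\section{Decomposition in linear time and finite arithmetic}\label{sec:finite}

We now use the full ladder, with $\eta=n^{-c_0}$. No change of basis is needed.

\begin{algorithm}[Decomposition in linear time]\label{alg:linear}\leavevmode
\begin{enumerate}
\item Compute the full ladder and the forms $m_{p,v}$.
\item Initialise a residual to $f$, and go through stages 1--6 of the table in the proof of Theorem~\ref{th:cover}. For each group, subtract from the residual the combination of its products that cancels the coefficients of that group. Record these combinations to obtain $f=3\sum_vv^2\ell_v$.
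\item Output the forms $u_v$ of~\eqref{eq:u}, with $M=n^{c_1}/\varepsilon$ for a sufficiently large absolute constant $c_1$.
\end{enumerate}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{th:linear}]
The bound on the number of terms is given by Theorem~\ref{th:cover}.

\emph{Running time.} There are $O(n^3)$ groups. In stages 1--5, each requires the solution of a linear system of size at most $27$, for which we use Cramer's rule. In stage 6 we only need $2zz'=(z+z')^2-z^2-z'^2$. Every ladder form in the table involves at most six variables, so subtracting a product changes $O(1)$ coefficients. Step 2 therefore takes $O(n^3)$ operations.

The first three layers contain $O(n)$ forms. The identities in the proofs of Lemmas~\ref{lem:three} and~\ref{lem:four} give the $y_l$ and the $m_{p,v}$ in $O(n^3)$ operations; the terms supported on a single block are handled by stages 4--6, which use only the first three layers. Step 3 takes $O(1)$ operations for each of the $O(n^3)$ output coordinates.

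\emph{Correctness in exact arithmetic.} Groups in the same stage do not affect one another. The computation can therefore be arranged in a bounded number of rounds, in which each new value is a signed sum of $n^{O(1)}$ earlier values, or a product or quotient of two of them. In steps 1 and 2, the divisors are constants or determinants of the systems in the table. These determinants are nonzero, and they are integer polynomials in $\eta$ of bounded degree. Taking $c_0$ to be an integer, we see that they have modulus at least $n^{-O(1)}$.

All values in steps 1 and 2 are thus at most $n^{O(1)}$, so Lemma~\ref{lem:ladder} applies with $H=n^{O(1)}$. For large enough $c_1$, the exact output has backward error at most $\varepsilon/2$.

\emph{Precision.} There is $\Lambda=(n/\varepsilon)^{O(1)}$ such that every exact value has modulus at most $\Lambda$, every divisor has modulus at least $1/\Lambda$, and every sum has at most $\Lambda$ terms. Suppose that the operands of a round have absolute errors at most $\Delta$, where $\mathbf u\le\Delta\le1/(2\Lambda)$. Then its computed sums, products and quotients have absolute errors $O(\Lambda^3\Delta)$. The inputs and constants are stored with absolute error at most $\Lambda\mathbf u$.

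After a bounded number of rounds, the error in each output coordinate is at most $\Lambda^{O(1)}\mathbf u$. The resulting change in $\sum_vu_v^3$ is also at most $\Lambda^{O(1)}\mathbf u$. Taking $\mathbf u=(n/\varepsilon)^{-O(1)}$ keeps $\Delta\le1/(2\Lambda)$ in every round and makes this change at most $\varepsilon/2$.
\end{proof}

\section{Optimality and typical ranks}\label{sec:lower}

The lower bound is a standard estimate on the volume of a tube, of the kind used by Demmel~\cite{Dem88}. It holds for all $n\ge2$.

\begin{proposition}\label{prop:lower}
Let $T$ be uniformly distributed in the Frobenius unit ball of complex symmetric tensors. With probability at least $1-2^{-N}$, no sum of fewer than $g(n)$ cubes is within distance $2^{-5N}$ of $T$.
\end{proposition}

\begin{proof}
Sums of $g(n)-1$ cubes are the image of a cubic map in $k=n(g(n)-1)<N$ variables. Put $\nu=N3^N$. Then
\[
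\binom{\nu+k+1}{k+1}>3^k\binom{\nu+k}{k}\ge\binom{3\nu+k}{k}.
\]
By comparing dimensions, some nonzero polynomial of degree at most $\nu$ in $k+1$ of the coordinates vanishes on this image. Let $\Sigma\subset\C^N$ be its zero set.

Let $\omega_j$ be the volume of the unit ball of $\mathbb R^j$. We use two classical facts on the $(2N-2)$-dimensional volume of the part of $\Sigma$ inside a ball of radius $\rho$~\cite{Chi89}. It is always at most $\nu\,\omega_{2N-2}\,\rho^{2N-2}$, and it is at least $\omega_{2N-2}\,\rho^{2N-2}$ if the centre lies on $\Sigma$.

Let $P$ be the probability that $T$ is within $\varepsilon$ of $\Sigma$. For such $T$, the ball $B(T,2\varepsilon)$ lies in $B(0,3)$ and contains a ball of radius $\varepsilon$ centred on $\Sigma$. Integrating the volume of $\Sigma\cap B(T,2\varepsilon)$ over these $T$ and applying Fubini's theorem gives
\[
P\,\omega_{2N}\cdot\omega_{2N-2}\,\varepsilon^{2N-2}\le\nu\,\omega_{2N-2}\,3^{2N-2}\cdot\omega_{2N}(2\varepsilon)^{2N}.
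\]
Thus $P\le N\,108^N\varepsilon^2$, which is at most $2^{-N}$ for $\varepsilon=2^{-5N}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ranks}]
Rational tensors are dense among real symmetric tensors. By items 1 and 3 of Theorem~\ref{th:main}, so are the tensors of real rank at most $g(n)+500$. No nonempty open set can therefore consist of tensors of larger rank. Typical ranks are at least $g(n)$ by the parameter count.

For item 2, let $f_0$ be any cubic form. Take the full ladder and choose the $\ell_v$ as linear functions of $f$ with rational coefficients. They are bounded on the ball $\|f-f_0\|\le1$. For large $M$, Lemma~\ref{lem:ladder} gives an error of at most $1/8$ on this ball. Lemma~\ref{lem:fixed} then gives an exact decomposition of $f_0$ with at most $g(n)+n+500$ terms, and it is real if $f_0$ is real.
\end{proof}

\end{document}
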